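# Slow and Fast Denoising Rates of Gridless SAR Tomography on Arbitrary Sparse Arrays

Claude

*Autonomous unpublished manuscript*

***Abstract*—In array synthetic aperture radar (SAR) tomography, the platform often dictates which $M$ positions of an $N$-point uniform grid carry an antenna. For this setting, Gao et al. proposed atomic norm soft thresholding with partially observed multiple measurement vectors. Their per-element mean squared error (MSE) bound assumes nothing about the array and decays like $M^{-1/2}$, up to logarithms. This paper studies how far that bound can be improved without restricting the array. We construct arrays on which two equally strong, widely separated scatterers attain it, up to a factor depending on their relative phase, whatever the regularization parameter. A single scatterer, in contrast, is denoised at the rate $M^{-1}\log N$ on every array with the original parameter. Our main result concerns a fixed number of scatterers, with $N$ at most polynomial in $M$. On every array and for every $\beta>0$, the MSE averaged over independent uniform elevations is $O(M^{-1+\beta})$, provided the parameter is enlarged by a polylogarithmic factor. This holds uniformly in the backscattering coefficients and needs no sidelobe condition, and the exponent $-1$ is optimal. The proof uses additive combinatorics to divide an arbitrary array into subarrays that each carry a dual certificate.**

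***Index Terms*—SAR tomography (TomoSAR), sparse array, gridless compressed sensing, atomic norm, multiple measurement vectors (MMV), lower bound**

## I. Introduction

SAR tomography separates the scatterers in one azimuth-range pixel by estimating a line spectrum along elevation. On a small airborne platform, the designer may have little control over the array geometry. Guarantees that hold for every array are therefore especially useful.

Atomic norm soft thresholding (AST) denoises a line spectrum without a grid [2]. It has been extended to missing samples [3] and to MMV [4]. The EMPAST framework of Gao et al. [1] combines the two extensions and extracts its measurement vectors from azimuth oversampling. These works bound the MSE at the *slow rate* $M^{-1/2}$, up to logarithms, and their bounds grow with the scatterer amplitudes.

The *fast rate* $M^{-1}$ is known, up to logarithms, for full uniform arrays with separated frequencies [5], [6]. A different estimator removes the separation condition when the samples are consecutive [7]. Exact recovery is known for randomly drawn arrays [8]. General off-the-grid theories [9], [10] require the correlation between atoms to stay away from one outside the main lobe. The average-case theory of the Lasso [11] allows a fixed design, but requires small coherence and random signs. On the negative side, the slow rate of the Lasso is unavoidable for specially built finite designs [12], [13].

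These positive results leave out many arrays. If all elements but one lie on multiples of some $q\ge2$, there are sidelobes of height at least $1-2/M$. In a two-level nested array, a grating lobe of the sparse level around one scatterer always meets the main lobe of the dense level around another. To our knowledge, no improvement of the slow rate has been established for all arrays, even with random elevations.

The contributions of this paper are the following.

1. **Two scatterers can attain the slow rate.** We give explicit arrays with $M\ge N/2$ on which the bound of [1] is attained up to a phase-dependent constant, even if an oracle tunes the regularization parameter (Theorem 1).
2. **One scatterer always has the fast rate.** This holds on every array with the parameter of [1] (Theorem 2).
3. **Random elevations give almost the fast rate on every array.** With a polylogarithmically larger parameter, the loss for a fixed number of scatterers is an arbitrarily small power of $N$ (Theorem 3). The coefficients may be adversarial, so a single snapshot and identical snapshots are both covered.

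The closest precedent for the main argument is the work of Hosseini and Lovett [14] on large Fourier coefficients. Lemma 1 is a variant of their theorem with polynomial, rather than exponential, dependence on the threshold. The pruning in Lemma 2 is in the spirit of code sparsification [17], and the local interpolation follows Candès and Fernandez-Granda [16]. Theorem 2 adapts to a continuous group the symmetry argument for vertex-transitive polytopes in [15].

Section II gives the model. Section III treats worst-case elevations, and Section IV treats random elevations. Section V concludes, and three lemmas are proved in the Appendix.

*Notations:* We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(x)=\exp(2\pi\mathrm ix)$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle\mathbf X,\mathbf Y\rangle=\operatorname{Re}\operatorname{tr}(\mathbf X^H\mathbf Y)$. The average over a finite set is $\operatorname{avg}$, and $\|x\|_B^2=\operatorname{avg}_{n\in B}|x_n|^2$. The matrix $\mathbf X_B$ consists of the rows indexed by $B$, padded with zeros when needed. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise.

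## II. Preliminaries

### A. Measurement Model

Let $\Omega\subseteq\{1,\dots,N\}$ have $M\ge2$ elements, and let $\mathbf a(\omega)=(e(n\omega))_{n\in\Omega}$. With $K$ scatterers and $L$ measurement vectors, the data are

$$\mathbf G=\mathbf G^o+\mathbf E,\qquad \mathbf G^o=\sum_{k=1}^K\mathbf a(\omega_k)\boldsymbol\gamma_k .$$

Here $\omega_k\in\mathbb T$ is a normalized elevation, and $\boldsymbol\gamma_k$ is the $k$-th row of $\boldsymbol\Gamma\in\mathbb C^{K\times L}$. We write $\boldsymbol\gamma_k=\|\boldsymbol\gamma_k\|\mathbf b_k$ with a unit row $\mathbf b_k$. The entries of $\mathbf E$ are independent circular complex Gaussians of variance $\sigma$.

### B. AST for Partially Observed MMV

The atomic norm $\|\mathbf X\|_{\mathcal A}$ is the minimum of $\sum_j\|\mathbf c_j\|$ over all decompositions $\mathbf X=\sum_j\mathbf a(\omega_j')\mathbf c_j$. We identify $\mathbf Q\in\mathbb C^{M\times L}$ with the polynomial $\mathbf Q(\omega)=\mathbf a(\omega)^H\mathbf Q$. The dual norm is $\|\mathbf Q\|^*=\max_\omega\|\mathbf Q(\omega)\|$.

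The estimate of the observed rows and its error are

$$\hat{\mathbf G}=\arg\min_{\mathbf X}\ \tfrac12\|\mathbf X-\mathbf G\|_F^2+\tau\|\mathbf X\|_{\mathcal A},\qquad \mathbf H=\hat{\mathbf G}-\mathbf G^o .$$

With $p=4L\log(6L+\log N)$, it is shown in [1] that

$$\mathbb E\|\mathbf E\|^*\le\tau_0:=\frac{8\sqrt{\sigma M}}{7-8/p}\sqrt{2L\log17+\log(\pi Np+1)+1}. \tag{1}$$

Thus $\tau_0$ has order $\sqrt{\sigma M(L+\log N)}$. For $\tau=\tau_0$, the guarantee stated in [1] is

$$\mathbb E\|\mathbf H\|_F^2\le\tau_0\|\mathbf G^o\|_{\mathcal A}. \tag{2}$$

Dividing by $ML$ gives the per-element MSE. We use (2) only for comparison.

### C. Dual Certificates

By optimality, $\hat{\mathbf Q}=(\mathbf E-\mathbf H)/\tau$ is a subgradient of the atomic norm at $\hat{\mathbf G}$. Hence $\|\hat{\mathbf Q}\|^*\le1$, and

$$\hat{\mathbf G}=\sum_j\mu_j\,\mathbf a(\hat\omega_j)\hat{\mathbf Q}(\hat\omega_j),\qquad \mu_j>0,\quad\|\hat{\mathbf Q}(\hat\omega_j)\|=1. \tag{3}$$

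Parseval's identity gives $\|\hat{\mathbf Q}\|_F\le1$, so

$$\|\mathbf H\|_F\le\|\mathbf E\|_F+\tau. \tag{4}$$

Call $\mathbf Q$ a *certificate of level $\tau$* if $\|\mathbf Q\|^*\le\tau$ and $\mathbf Q(\omega_k)=\tau\mathbf b_k$ for all $k$. Then $\mathbf Q/\tau$ is a subgradient at $\mathbf G^o$, so AST maps $\mathbf G^o+\mathbf Q$ to $\mathbf G^o$. Since proximal maps are nonexpansive, we obtain the standard bound (see [18])

$$\|\mathbf H\|_F\le\|\mathbf E-\mathbf Q\|_F. \tag{5}$$

A sum of certificates is a certificate, and their levels add.

## III. Worst-Case Elevations

### A. Two Scatterers Attaining the Slow Rate

**Theorem 1.** *Let $4\mid N$, and let $\mathbf b_1,\mathbf b_2$ be unit rows with $\delta:=(\operatorname{Im}\mathbf b_1\mathbf b_2^H)^2/16>0$. Put $\bar\tau=\sqrt{\sigma N(L+\log N)}$, and let*

$$C\delta^{-2}\bar\tau/N\le\gamma\le\bar\tau N^{-1/4},\qquad m=\lceil\bar\tau/\gamma\rceil,$$

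$$\Omega=\{1,\dots,8m\}\cup\{1\le n\le N:\ n\equiv0\text{ or }1\pmod 4\}.$$

*Consider two scatterers with $\boldsymbol\gamma_k=(\gamma/2)\mathbf b_k$ and $|\omega_2-\omega_1-\frac12|\le\delta/(2\pi N)$. With probability at least $1-CN^{-3/4}$,*

$$\inf_{\tau>0}\|\mathbf H\|_F^2\ \ge\ c\,\delta^2\tau_0\gamma\ \ge\ c\,\delta^2\tau_0\|\mathbf G^o\|_{\mathcal A}.$$

For fixed $\gamma,\sigma,L,\delta$, the amplitude condition holds for all large $N$. The per-element error is then at least of order $\sqrt{(\log M)/M}$. Identical snapshots with relative phase $\phi$ give $\delta=(\sin^2\phi)/16$, so almost every phase is covered. At separation $1/2$, the two steering vectors are exactly orthogonal.

The reason for the failure is that most of the array admits a cheaper explanation by two false scatterers.

*Proof.* A modulation of the rows lets us assume $\omega_1=0$. Put $h=\|\mathbf H\|_F$. For large $C$,

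$$\bar\tau/\gamma\le m\le2\bar\tau/\gamma\le2\delta^2N/C\le N/16.$$

Since $N/2\le M\le N$, it suffices to prove $h^2\ge c\delta^2\bar\tau\gamma$. Set

$$n_0=N/4,\qquad\lambda=\max\{L/2,\tfrac14\log n_0\},\qquad\tau'=\tfrac12\sqrt{\sigma n_0\lambda}\ge c\bar\tau .$$

*1) Parameters $\tau<\tau'$.* For a matrix $\mathbf Z$, define

$$\tilde{\mathbf Z}_j=\frac1{4\sqrt{n_0}}\sum_{t=0}^3\mathbf Z\Big(\frac jN+\frac t4\Big),\qquad 1\le j\le n_0 .$$

This is the unitary Fourier transform of the rows whose indices are divisible by four. Since $\mathbf H=\mathbf E-\tau\hat{\mathbf Q}$,

$$h^2\ge\sum_j\big(\|\tilde{\mathbf E}_j\|-\tau/\sqrt{n_0}\big)_+^2 .$$

The events $\|\tilde{\mathbf E}_j\|^2\ge\sigma\lambda$ are independent, and each has probability at least $n_0^{-1/4}/8$. This follows from the Paley–Zygmund inequality when $\lambda=L/2$, and from the exponential tail of one coordinate otherwise.

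By Chebyshev's inequality, at least $n_0^{3/4}/16$ of these events occur, except with probability $32n_0^{-3/4}$. Then, for all $\tau<\tau'$,

$$h^2\ge\sigma\lambda n_0^{3/4}/64\ge c\bar\tau^2N^{-1/4}\ge c\bar\tau\gamma .$$

*2) The false scatterers.* Let $\mathbf c_\pm=\frac12[(\boldsymbol\gamma_1+\boldsymbol\gamma_2)\mp\mathrm i(\boldsymbol\gamma_1-\boldsymbol\gamma_2)]$. For $n\equiv0,1\pmod4$,

$$\boldsymbol\gamma_1+(-1)^n\boldsymbol\gamma_2=e(n/4)\mathbf c_++e(-n/4)\mathbf c_- . \tag{6}$$

With $y=\operatorname{Im}\mathbf b_1\mathbf b_2^H$,

$$\|\mathbf c_+\|+\|\mathbf c_-\|=\tfrac\gamma2\big(\sqrt{1+y}+\sqrt{1-y}\big)\le(1-2\delta)\gamma. \tag{7}$$

*3) Two test polynomials.* Let $I=\{4m<n\le N-4m: n\equiv0,1\pmod4\}$ and $S=\Omega\setminus I$. Then $|S|=8m$, and

$$\zeta:=\|\hat{\mathbf Q}_S\|^*\le\big(\|\mathbf E_S\|^*+\sqrt{8m}\,h\big)/\tau. \tag{8}$$

The kernel $\chi(\omega)=|m^{-1}\sum_{j=0}^{m-1}e(4j\omega)|^2$ lies in $[0,1]$, equals one at multiples of $1/4$, and has integral $1/m$. Define

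$$\mathbf U(\omega)=e(-4m\omega)\chi(\omega)\big(\mathbf b_1\cos^2\pi\omega+\mathbf b_2\sin^2\pi\omega\big),\qquad\mathbf W(\omega)=\chi(\omega)\hat{\mathbf Q}_I(\omega).$$

The nonzero rows of $\mathbf U$ lie in $\{1,\dots,8m\}$. Those of $\mathbf W$ lie in $\{1,\dots,N\}$ and have indices congruent to $0$ or $1$ modulo four. Moreover, $\|\mathbf U(\omega)\|\le\chi(\omega)$ and $\|\mathbf W(\omega)\|\le(1+\zeta)\chi(\omega)$. Consequently,

$$\|\mathbf U\|_F\le m^{-1/2},\qquad\|\mathbf W\|_F\le(1+\zeta)m^{-1/2}.$$

By Bernstein's inequality, moving $\omega_2$ to $1/2$ changes any $\langle\mathbf Z,\mathbf G^o\rangle$ by at most $\delta\gamma\|\mathbf Z\|^*/2$. Together with (6) and (7), this gives

$$\langle\mathbf U,\mathbf G^o\rangle\ge(1-\tfrac\delta2)\gamma,\qquad\langle\mathbf W,\mathbf G^o\rangle\le(1+\zeta)(1-\tfrac{3\delta}2)\gamma .$$

If $\zeta\le1$, then (3) yields

$$\langle\mathbf W,\hat{\mathbf G}\rangle\ge(1-\zeta)\sum_j\mu_j\chi(\hat\omega_j)\ge(1-\zeta)\langle\mathbf U,\hat{\mathbf G}\rangle .$$

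Substituting $\hat{\mathbf G}=\mathbf G^o+\mathbf H$, we get

$$\delta\gamma\le2\zeta\gamma+2h/\sqrt m. \tag{9}$$

This also holds trivially when $\zeta>1$.

*4) Parameters $\tau\ge\tau'$.* Apply (1) to $S$. The map $\mathbf E_S\mapsto\|\mathbf E_S\|^*$ is $\sqrt{8m}$-Lipschitz, so Gaussian concentration shows that, with probability at least $1-1/N$,

$$\|\mathbf E_S\|^*\le C'\bar\tau\sqrt{m/N}\le\delta\tau'/4 .$$

The last step holds when the constant $C$ in the theorem is large. Now (8) and (9) give, for all $\tau\ge\tau'$,

$$\frac{\delta\gamma}2\le2h\Big(\frac{\gamma\sqrt{8m}}{\tau'}+\frac1{\sqrt m}\Big)\le C''h\sqrt{\gamma/\bar\tau}.$$

Hence $h^2\ge c\delta^2\bar\tau\gamma$. ∎

### B. One Scatterer on an Arbitrary Array

No such example exists with one scatterer, however high the sidelobes are.

**Theorem 2.** *Let $K=1$. For every array, elevation and coefficient row, and every $\tau\ge\mathbb E\|\mathbf E\|^*$,*

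$$\mathbb E\|\mathbf H\|_F^2\le\frac{\tau^2}M+\sigma L+\frac\sigma2+2\sigma\log\frac{15N^2\tau}{\sqrt{\sigma M}} .$$

*For $\tau=\tau_0$, the right side is at most $C\sigma(L+\log N)$.*

*Proof.* We use two Gaussian facts. The median of a convex function of a Gaussian vector is at most its mean [19], so $\mathbb P(\|\mathbf E\|^*\le\tau)\ge1/2$. Also, for a standard real Gaussian vector $z$ and a closed set $\mathcal C$,

$$\mathbb E\exp\big(\operatorname{dist}^2(z,\mathcal C)/4\big)\le1/\mathbb P(z\in\mathcal C) \tag{10}$$

by [20].

Assume $\omega_1=0$. Let $\bar n$ be the mean of $\Omega$, and put $\mathbf d=(\mathrm i(n-\bar n))_{n\in\Omega}$. Then $s^2:=\|\mathbf d\|^2\ge M/4$. For a unit row $\mathbf b$, define the real subspace

$$\mathcal W_{\mathbf b}=\{\mathbf Z:\ \mathbf Z(0)=0,\ \langle\mathbf Z,\mathbf d\mathbf b\rangle=0\}.$$

Let $g(\eta)$ be the probability that the projection $\mathbf Z$ of $\mathbf E$ onto $\mathcal W_{\mathbf b}$ satisfies $\|\mathbf Z+\tau\mathbf a(0)\mathbf b/M\|^*\le\tau+\eta$. By unitary invariance, $g$ does not depend on $\mathbf b$. We claim that

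$$g(0)\ge\sqrt{\sigma M}/(15N^2\tau). \tag{11}$$

Write $\mathbf E(0)=\rho\mathbf b$ with $\rho=\|\mathbf E(0)\|$, and decompose

$$\mathbf E=\frac\rho M\mathbf a(0)\mathbf b+\frac y{s^2}\mathbf d\mathbf b+\mathbf Z,\qquad\mathbf Z\in\mathcal W_{\mathbf b}.$$

Given $\mathbf E(0)$, the variable $y\sim\mathcal N(0,\sigma s^2/2)$ is independent of $\mathbf Z$, and $\mathbf Z$ has the law used to define $g$.

Let $F(\omega)=\|\mathbf E(\omega)\|^2$, and choose $t\le1/(2\pi N)$ with $1/(2t)$ an integer. Consider the event that $\|\mathbf E\|^*\le\tau$ and $F$ attains its maximum in $[-t,t]$. Since $F$ is stationary, this event has probability at least $t$.

On this event, Bernstein's inequality $|F''|\le(2\pi N)^2\max F$ gives

$$\rho^2\ge(1-2\pi^2N^2t^2)\max F,\qquad4\pi\rho|y|=|F'(0)|\le4\pi^2N^2t\max F .$$

Thus $|y|\le2\pi N^2\tau t$. Since $\rho\le\tau$, we also have

$$\|\mathbf Z+\tau\mathbf a(0)\mathbf b/M\|^*\le\|\mathbf E\|^*+(\tau-\rho)+|y|\sqrt M/s\le\tau+\eta_t,$$

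where $\eta_t$ is deterministic and tends to zero with $t$. Conditional independence now gives

$$t\le\frac{4\pi N^2\tau t}{\sqrt{\pi\sigma s^2}}\,g(\eta_t).$$

Letting $t\to0$ proves (11).

Finally, let $\mathcal C=\{\mathbf Z\in\mathcal W_{\mathbf b_1}:\|\mathbf Z+\tau\mathbf a(0)\mathbf b_1/M\|^*\le\tau\}$, and let $\mathbf Z'$ be its nearest point to $\mathbf E$. Then $\mathbf Q=\mathbf Z'+\tau\mathbf a(0)\mathbf b_1/M$ is a certificate.

The component of $\mathbf E-\mathbf Q$ orthogonal to $\mathcal W_{\mathbf b_1}$ has expected squared norm $\tau^2/M+\sigma L+\sigma/2$. By (10) and Jensen's inequality, the remaining component contributes at most $2\sigma\log(1/g(0))$. The result follows from (5) and (11). ∎

## IV. Random Elevations on an Arbitrary Array

### A. Main Result

For the rest of the paper, let $\ell=\lceil100+K+\log_2N\rceil$.

**Theorem 3.** *For every $\alpha>0$ there is a constant $C_\alpha$ with the following property. Let $\Omega\subseteq\{1,\dots,N\}$, $K$ and $L$ be arbitrary. Let $\omega_1,\dots,\omega_K$ be independent, uniform on $\mathbb T$, and independent of the noise. If $\tau\ge\ell^{C_\alpha}\sqrt{\sigma ML}$, then*

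$$\mathbb E\ \sup_{\boldsymbol\Gamma\in\mathbb C^{K\times L}}\|\mathbf H\|_F^2\ \le\ \ell^{C_\alpha}N^\alpha\,\frac{\tau^2}M,$$

*where the expectation is over the elevations and the noise.*

At the smallest permitted $\tau$, the per-element MSE is at most $\ell^{3C_\alpha}N^\alpha\sigma/M$. For fixed $K$ and $N\le M^{O(1)}$, a suitable $\alpha$ makes this $O(\sigma M^{-1+\beta})$ for any given $\beta>0$.

The exponent $-1$ cannot be improved by any estimator. For $K\le M$, the steering vectors are almost surely independent. Revealing the elevations therefore leaves a Gaussian linear model of complex dimension $KL$, whose minimax per-element MSE is $\sigma K/M$.

### B. Subarray Construction

For a subarray $B$, let $D_B(\omega)=\operatorname{avg}_{n\in B}e(-n\omega)$ be its beam pattern. Define the set of significant lobes

$$\Sigma_B=\{\omega:|D_B(\omega)|\ge\varepsilon_0\},\qquad\varepsilon_0=\ell^{-16}.$$

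Parseval's identity bounds the measure of $\Sigma_B$. However, the lobes of two scatterers overlap whenever their separation belongs to $\Sigma_B-\Sigma_B$, which may be much larger. The first lemma controls this difference set by passing to a subarray.

**Lemma 1.** *Let $A\subseteq\{1,\dots,N\}$ be nonempty, let $J\ge1$ be an integer, and put $\varepsilon_*=\varepsilon_0^{4^J}$. There is $A'\subseteq A$ with $|A'|\ge\varepsilon_*|A|$ such that every $B\subseteq A'$ with $|B|\ge|A'|/2$ satisfies*

$$\operatorname{meas}(\Sigma_B-\Sigma_B)\le\big(N^{1/J}/\varepsilon_*\big)^{C_0}/|B|,$$

*where $C_0$ is absolute.*

The second lemma places all lobes of height close to one in a small linear space. For $g=(\phi,\omega)\in\mathbb T^2$, let $\theta_n(g)\in(-\frac12,\frac12]$ represent $\phi+n\omega$.

**Lemma 2.** *Every nonempty $A'\subseteq\{1,\dots,N\}$ has a subset $B$ with $|B|\ge|A'|/2$ for which the following holds. There is a subspace $\mathcal U\subseteq\mathbb R^B$ of dimension at most $\ell$, containing the constants, such that*

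- *(a) $\|x\|_\infty\le\ell^4\|x\|_B$ for every $x\in\mathcal U$;*
- *(b) if $\|\theta(g)\|_B\le\ell^{-5}$, then $(\theta_n(g))_{n\in B}\in\mathcal U$.*

The third lemma bounds projected noise relative to its standard deviation.

**Lemma 3.** *Let $B\subseteq\Omega$ be nonempty, and let $\mathbf P$ be a fixed orthogonal projection on $\mathbb C^B$. With probability at least $1-N^{-3}$,*

$$\|\mathbf E_B\|_F^2\le\ell^2\sigma L|B|,\qquad\|\mathbf a_B(\omega)^H\mathbf P\mathbf E_B\|\le2\ell\sqrt{\sigma L}\,\|\mathbf P\mathbf a_B(\omega)\|\quad\text{for all }\omega. \tag{12}$$

### C. A Certificate on One Subarray

Take $B$ and $\mathcal U$ from Lemma 2, and put $m=|B|$. Let $\psi_1=1,\psi_2,\dots$ be an orthonormal basis of $\mathcal U$ for $\|\cdot\|_B$. Call $B$ *good* for the elevations if, for all $k\ne l$ and all $j,j'$,

$$\omega_k-\omega_l\notin\Sigma_B-\Sigma_B,\qquad\big|\operatorname{avg}_{n\in B}\psi_j(n)\psi_{j'}(n)e(n(\omega_k-\omega_l))\big|\le\varepsilon_0. \tag{13}$$

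Let $\mathcal V$ be the complex span of the vectors $\mathbf u_{jk}=(\psi_j(n)e(n\omega_k))_{n\in B}$. There are at most $\ell^2$ of them. Let $\mathbf P$ project onto $\mathcal V^\perp$.

**Proposition 1.** *Suppose that $B$ is good, that (12) holds, and that $\tau_B\ge\ell^{13}\sqrt{\sigma Lm}$. For all unit rows $\mathbf b_1,\dots,\mathbf b_K$, there is a certificate $\mathbf Q$ of level $\tau_B$, supported on $B$, with*

$$\|\mathbf E_B-\mathbf Q\|_F\le\|(\mathbf I-\mathbf P)\mathbf E_B\|_F+2\tau_B\sqrt{K/m}. \tag{14}$$

*Proof. 1) Interpolation.* For a matrix $\mathbf Y$ with columns in $\mathcal V$, put

$$\mathbf Q=\frac{\tau_B}m\Big(\sum_l\mathbf a_B(\omega_l)\mathbf b_l+\mathbf Y\Big)+\mathbf P\mathbf E_B,\qquad\mathbf R_k=\frac1m\Big(\sum_{l\ne k}\mathbf a_B(\omega_l)\mathbf b_l+\mathbf Y\Big).$$

For each $k$,

$$\mathbf Q(\omega)/\tau_B=D_B(\omega-\omega_k)\mathbf b_k+\mathbf R_k(\omega)+\mathbf a_B(\omega)^H\mathbf P\mathbf E_B/\tau_B. \tag{15}$$

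Choose $\mathbf Y$ so that $\mathbf u_{jk}^H\mathbf R_k=0$ for all $j,k$. By (13), the normalized Gram matrix of the $\mathbf u_{jk}$ is within $\ell^2\varepsilon_0\le1/2$ of the identity in operator norm. Each prescribed row $\mathbf u_{jk}^H\mathbf Y/m$ has norm at most $K\varepsilon_0$. The system therefore has a solution, with

$$\|\mathbf Y\|_F^2/m\le2\ell^2K^2\varepsilon_0^2\le\ell^{-26}.$$

Since $\mathbf u_{1k}=\mathbf a_B(\omega_k)$, (15) gives $\mathbf Q(\omega_k)=\tau_B\mathbf b_k$. Also, $\|\sum_l\mathbf a_B(\omega_l)\mathbf b_l\|_F^2\le m(K+K^2\varepsilon_0)$, which yields (14).

*2) The available margin.* It remains to prove $\|\mathbf Q\|^*\le\tau_B$. Fix $\omega$, and choose $k$ maximizing $|D_B(\omega-\omega_k)|$. Choose $\phi$ with $e(\phi)D_B(\omega-\omega_k)\ge0$. Put $\theta=\theta(\phi,\omega_k-\omega)$ and $r=\|\theta\|_B$. Then

$$|D_B(\omega-\omega_k)|=\operatorname{avg}_{n\in B}\cos2\pi\theta_n\le1-8r^2 .$$

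We will show that

$$\|\mathbf R_k(\omega)\|\le r^2,\qquad\|\mathbf P\mathbf a_B(\omega)\|\le\ell^{12}\sqrt m\,r^2. \tag{16}$$

By (12), the noise term in (15) is then at most $2r^2$. Hence $\|\mathbf Q(\omega)\|/\tau_B\le1-5r^2\le1$.

*3) The case $r\ge\ell^{-6}$.* By the first condition in (13) and the choice of $k$, we have $|D_B(\omega-\omega_l)|<\varepsilon_0$ for every $l\ne k$. Thus

$$\|\mathbf R_k(\omega)\|\le K\varepsilon_0+\ell^{-13}\le\ell^{-12}\le r^2 .$$

The second bound in (16) follows from $\|\mathbf a_B(\omega)\|=\sqrt m$.

*4) The case $r<\ell^{-6}$.* Lemma 2 gives $\theta\in\mathcal U$ and $\|\theta\|_\infty\le\ell^4r\le\ell^{-2}$. Define

$$w_n=e(n\omega_k)\big(e(-\theta_n)-1+2\pi\mathrm i\theta_n\big).$$

The vector $e(-\phi)\mathbf a_B(\omega)-\mathbf w$ is a combination of the $\mathbf u_{jk}$ with this value of $k$. Therefore

$$\|\mathbf R_k(\omega)\|=\|\mathbf w^H\mathbf R_k\|,\qquad\|\mathbf P\mathbf a_B(\omega)\|=\|\mathbf P\mathbf w\| .$$

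Since $|w_n|\le2\pi^2\theta_n^2$, we have $\|\mathbf w\|\le\ell^5\sqrt m\,r^2$. This proves the second bound in (16), and it gives $\|\mathbf w^H\mathbf Y\|/m\le\ell^{-8}r^2$.

For $l\ne k$, Taylor's formula gives

$$\frac{|\mathbf w^H\mathbf a_B(\omega_l)|}m\le2\pi^2\big|\operatorname{avg}_{n\in B}\theta_n^2\,e(n(\omega_l-\omega_k))\big|+42\operatorname{avg}_{n\in B}|\theta_n|^3 .$$

Expanding $\theta$ in the basis $\psi_j$ and using (13) bounds the right side by

$$2\pi^2\ell\varepsilon_0r^2+42\ell^{-2}r^2\le43\ell^{-2}r^2 .$$

Summing over $l$ gives $\|\mathbf R_k(\omega)\|\le(43/\ell+\ell^{-8})r^2\le r^2$. ∎

### D. Allocating the Regularization Parameter

*Proof of Theorem 3.* Here $C$ may depend on $\alpha$. Take $J=\lceil C_0/\alpha\rceil$, so that $1/\varepsilon_*\le\ell^C$.

Apply Lemma 1 to $\Omega$, and then Lemma 2 to the resulting set, to obtain $B_1$. Remove $B_1$ and repeat. Each step takes at least a fraction $\varepsilon_*/2$ of the remaining elements. We obtain a deterministic partition

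$$\Omega=B_1\cup\dots\cup B_\nu,\qquad\nu\le2\ell/\varepsilon_*,\qquad|B_1|\ge\varepsilon_*M/2 .$$

For a subarray $B$ of this partition, Lemma 1 bounds the failure probability of the first condition in (13). By Parseval's identity and Lemma 2(a), each average in the second condition has second moment at most $\ell^8/|B|$. Markov's inequality and a union bound give

$$\mathbb P(B_t\text{ is not good})\le\Lambda/|B_t|,\qquad\Lambda=\ell^CN^\alpha. \tag{17}$$

The projections $\mathbf P_t$ depend only on the elevations. By Lemma 3, (12) holds for all subarrays with probability at least $1-N^{-2}$. Let $\mathcal E$ be the event that this happens and that $B_1$ is good.

On $\mathcal E$, give each good $B_t$ with $t\ge2$ the level $\tau_t=\ell^{13}\sqrt{\sigma L|B_t|}$. Give $B_1$ the remainder $\tau_1$ of $\tau$. For large $C_\alpha$,

$$\sum_{t=1}^\nu\ell^{13}\sqrt{\sigma L|B_t|}\le\ell^{13}\sqrt{\sigma LM\nu}\le\tau,$$

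so Proposition 1 also applies to $B_1$. The sum of the resulting certificates has level $\tau$ and vanishes on the subarrays that are not good. By (5), (12) and (14), for every $\boldsymbol\Gamma$,

$$\|\mathbf H\|_F^2\le\sum_{B_t\text{ good}}\Big(2\|(\mathbf I-\mathbf P_t)\mathbf E_{B_t}\|_F^2+\frac{8K\tau_t^2}{|B_t|}\Big)+\sum_{B_t\text{ not good}}\ell^2\sigma L|B_t| .$$

In expectation, the factor $|B_t|$ in the last sum cancels against (17). Since $\mathbf I-\mathbf P_t$ has rank at most $\ell^2$,

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\sup_{\boldsymbol\Gamma}\|\mathbf H\|_F^2\Big]\le\nu\big(2\ell^2+8K\ell^{26}+\ell^2\Lambda\big)\sigma L+\frac{16K\tau^2}{\varepsilon_*M}.$$

Outside $\mathcal E$, use (4) and $\sigma ML\le\tau^2$. The event that $B_1$ is not good is independent of the noise, so it contributes at most $4\tau^2\Lambda/|B_1|$. Failure of (12) contributes at most $5\tau^2/N$, by the Cauchy–Schwarz inequality. Each of these terms is at most $\ell^CN^\alpha\tau^2/M$. ∎

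## V. Conclusion

Over all arrays and elevations, the order of the EMPAST error bound cannot be improved. Two widely separated scatterers attain it on a suitably chosen array, regardless of tuning. One scatterer has the fast rate on every array. For a fixed number of scatterers at uniformly random elevations, every array of polynomial aperture admits an MSE exponent arbitrarily close to $-1$, after a polylogarithmic increase of the regularization parameter.

These results concern denoising of the observed rows, since an arbitrary array need not determine the elevations. The exponent $C_\alpha$ in our proof is exponential in $1/\alpha$, so Theorem 3 gives no numerical prediction for the small arrays tested in [1]. We have not determined whether Theorem 3 holds with $\tau_0$ itself, or whether its factor $N^\alpha$ can be removed.

## Appendix

### A. Proof of Lemma 1

We use the following standard combination of the Balog–Szemerédi–Gowers theorem and the Plünnecke–Ruzsa inequality [21]. Let $S$ be a finite subset of an abelian group, and let $R\ge2$. If $x_1-x_2=x_3-x_4$ has at least $|S|^3/R$ solutions in $S$, then some $X\subseteq S$ satisfies

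$$|X|\ge R^{-C}|S|,\qquad|X+X-X-X|\le R^C|X|. \tag{18}$$

Its application to a spectrum in Step 2 rests on an observation of Bourgain, as described in [14]. Step 3 ends with Ruzsa's covering argument.

*1) Choice of a threshold.* Let $q=\lceil2\pi N/\varepsilon_0\rceil$, and work on the grid $q^{-1}\mathbb Z/\mathbb Z$. For $f:A\to\mathbb C$, put $\hat f(x)=\operatorname{avg}_{n\in A}f(n)e(-nx)$. For $0<\varepsilon\le1$, define

$$\Phi(\varepsilon)=\max_{\|f\|_\infty\le1}\#\{x:|\hat f(x)|\ge\varepsilon\}.$$

Then $1\le\Phi(\varepsilon)\le q$, and Parseval's identity gives $\Phi(\varepsilon)\le q/(\varepsilon^2|A|)$.

Put $\kappa=q^{1/J}$. For some $\varepsilon=\varepsilon_0^{4^j}$ with $0\le j<J$, the pigeonhole principle gives

$$\Phi(\varepsilon^4)\le\kappa\Phi(\varepsilon). \tag{19}$$

Set $R=4\kappa/\varepsilon^4$, so that $R\le(N^{1/J}/\varepsilon_*)^C$.

*2) A structured part of the spectrum.* Let $f$ attain $\Phi(\varepsilon)$, and let $S=\{x:|\hat f(x)|\ge\varepsilon\}$. For $x\in S$, choose $|c_x|=1$ with $c_x\hat f(x)=|\hat f(x)|$. For nonempty $X\subseteq S$, define

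$$h_X(n)=\operatorname{avg}_{x\in X}c_xe(-nx).$$

Then $|h_X|\le1$, and pairing with $f$ gives $\operatorname{avg}_A|h_X|\ge\varepsilon$. In particular,

$$\varepsilon^2\le\operatorname{avg}_A|h_S|^2\le\operatorname{avg}_{x,x'\in S}|D_A(x-x')| .$$

Thus at least a fraction $\varepsilon^2/2$ of the pairs have $|D_A(x-x')|\ge\varepsilon^2/2\ge\varepsilon^4$. By (19), their differences take at most $\kappa|S|$ values. The Cauchy–Schwarz inequality gives at least $|S|^3/R$ solutions of $x_1-x_2=x_3-x_4$.

Take $X$ from (18), and put $A'=\{n\in A:|h_X(n)|\ge\varepsilon/2\}$. Then $|A'|\ge\varepsilon|A|/2\ge\varepsilon_*|A|$.

*3) Covering the lobes.* Let $B\subseteq A'$ have $|B|\ge|A'|/2$. Define $v=\varepsilon/(2h_X)$ on $B$ and $v=0$ on $A\setminus B$. Then $|v|\le1$, and

$$\operatorname{avg}_{x\in X}c_x\hat v(y+x)=\frac{\varepsilon|B|}{2|A|}D_B(y).$$

Let $Y$ be the set of grid points with $|D_B(y)|\ge\varepsilon_0/2$. For $y\in Y$, the right side has modulus at least $\varepsilon^3/16$. Hence $y+X$ contains at least $\varepsilon^3|X|/32$ points where $|\hat v|\ge\varepsilon^3/32\ge\varepsilon^4$. By (19), the whole grid contains at most $\kappa|S|$ such points.

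Choose a maximal $F\subseteq Y$ for which the sets $y+X$, $y\in F$, are disjoint. Then $|F|\le R^C$, and maximality gives $Y\subseteq F+X-X$. Therefore

$$|Y-Y|\le|F|^2\,|X+X-X-X|\le R^C|S|\le R^Cq/|A| .$$

Since $|D_B'|\le2\pi N$, every point of $\Sigma_B$ is within $1/(2q)$ of $Y$. Thus $\operatorname{meas}(\Sigma_B-\Sigma_B)\le2|Y-Y|/q$, which proves the lemma. ∎

### B. Proof of Lemma 2

*1) Pruning.* Start with $A_0=A'$. Suppose that some $g\in\mathbb T^2$ satisfies

$$\sum_{n\in A_t}\theta_n(g)^2\le\ell^{-6}|A'|,\qquad\max_{n\in A_t}|\theta_n(g)|>\tfrac18 .$$

Then set $A_{t+1}=\{n\in A_t:|\theta_n(g)|\le\ell^{-2}\}$. This removes at most $\ell^{-2}|A'|$ elements. If there is no such $g$, stop.

To bound the number of steps, define

$$\mathcal B_t=\{g'\in\mathbb T^2:\ |\theta_n(g')|\le\tfrac1{32}+t\ell^{-2}\text{ for all }n\in A_t\}.$$

The set $\mathcal B_0$ contains the rectangle $|\phi|\le1/64$, $|\omega|\le1/(64N)$, so its measure is at least $2^{-10}/N$. For $t\le\ell$, the radius defining $\mathcal B_t$ is below $1/16$. The sets $\mathcal B_t$ and $g+\mathcal B_t$ are therefore disjoint, and both lie in $\mathcal B_{t+1}$.

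The measure at least doubles at each step, so the process stops within $10+\log_2N<\ell$ steps. The final set $B$ has $|B|\ge(1-1/\ell)|A'|$. With all vectors now restricted to $B$,

$$\|\theta(g)\|_B\le\ell^{-3}\quad\Longrightarrow\quad\|\theta(g)\|_\infty\le\tfrac18. \tag{20}$$

*2) The subspace.* Call $\theta(g)$ *short* if $\|\theta(g)\|_B\le\ell^{-5}$. Let $\mathcal U$ be the span of the short vectors, so that (b) holds. Taking $g$ close to zero shows that $\mathcal U$ contains $\mathcal U_0=\operatorname{span}\{(1)_{n\in B},(n)_{n\in B}\}$.

If $\theta(g)$ is short, then (20) applies to $jg$ for $1\le j\le\ell^2$. Induction gives $\theta(jg)=j\theta(g)$ in this range. Hence

$$\|\theta(g)\|_\infty\le1/(8\ell^2). \tag{21}$$

*3) Dimension.* If $\dim\mathcal U>\ell$, there are $\ell-1$ short vectors that are independent modulo $\mathcal U_0$. By (21), each of their $2^{\ell-1}>4N$ subset sums has supremum norm at most $1/(8\ell)$. Each is also congruent modulo one to a sequence $\phi+n\omega$.

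Two different subsets have values of $\omega$ within $1/(4N)$ on $\mathbb T$. The difference $x$ of their sums satisfies $x_n\equiv\phi'+n\omega'\pmod1$, with a real $|\omega'|\le1/(4N)$. The numbers $x_n-n\omega'$ lie in $(-\frac12,\frac12)$ and are congruent modulo one, so they are equal. Thus $x\in\mathcal U_0$, which contradicts independence.

*4) Norm comparison.* Let $x\in\mathcal U$ have $\|x\|_B\le\ell^{-4}$. Expand $x$ in a basis of short vectors, and round the coefficients to integers. The resulting vector $y$ satisfies $\|x-y\|_B\le\ell^{-4}$ and, by (21), $\|x-y\|_\infty\le1/8$.

The vector $y$ is congruent modulo one to some $\theta(g)$, and $\|\theta(g)\|_B\le\|y\|_B\le\ell^{-3}$. By (20), every $x_n$ is therefore within $1/4$ of an integer. The same holds for $tx$ for all $0\le t\le1$, so continuity forces $\|x\|_\infty\le1/4$. Rescaling proves (a). ∎

### C. Proof of Lemma 3

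A sum of $j$ independent unit exponential variables exceeds $\ell^2j$ with probability at most

$$(2e^{-\ell^2/2})^j\le e^{-\ell^2/4}\le N^{-25}. \tag{22}$$

This gives the first bound in (12). Put $m=|B|$ and $\mathbf v(\omega)=\mathbf P\mathbf a_B(\omega)$. We may assume that $\mathbf v$ is not identically zero.

Let $\boldsymbol\Pi(\omega)=\mathbf v(\omega)\mathbf v(\omega)^H/\|\mathbf v(\omega)\|^2$. The real and imaginary parts of its entries are quotients of real trigonometric polynomials of degree less than $N$. They are bounded by one, so they extend continuously to $\mathbb T$. Each is constant or takes every value at most $2N$ times, and hence has total variation at most $4N$.

The curve $\boldsymbol\Pi$ thus has Frobenius length at most $8Nm^2$. It has a $1/m$-net consisting of at most $9N^4$ rank-one projections. If $\boldsymbol\Pi_0$ is the net point nearest to $\boldsymbol\Pi(\omega)$, then

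$$\|\boldsymbol\Pi(\omega)\mathbf E_B\|_F^2=\operatorname{tr}\big(\boldsymbol\Pi(\omega)\mathbf E_B\mathbf E_B^H\big)\le\|\boldsymbol\Pi_0\mathbf E_B\|_F^2+\|\mathbf E_B\|_F^2/m .$$

By (22), both terms on the right are at most $\ell^2\sigma L$ for all net points, except with probability $10N^{-21}\le N^{-3}$. Since $\|\mathbf v^H\mathbf E_B\|=\|\mathbf v\|\,\|\boldsymbol\Pi\mathbf E_B\|_F$, the second bound follows. ∎

## References

[1] S. Gao, W. Wang, M. Wang, Z. Zhang, Z. Yang, X. Qiu, B. Zhang, and Y. Wu, "A robust super-resolution gridless imaging framework for UAV-borne SAR tomography," arXiv:2402.01194, 2024.

[2] B. N. Bhaskar, G. Tang, and B. Recht, "Atomic norm denoising with applications to line spectral estimation," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[3] Z. Yang and L. Xie, "On gridless sparse methods for line spectral estimation from complete and incomplete data," *IEEE Trans. Signal Process.*, vol. 63, 2015.

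[4] Y. Li and Y. Chi, "Off-the-grid line spectrum denoising and estimation with multiple measurement vectors," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[5] G. Tang, B. N. Bhaskar, and B. Recht, "Near minimax line spectral estimation," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[6] S. Li, D. Yang, G. Tang, and M. B. Wakin, "Atomic norm minimization for modal analysis from random and compressed samples," *IEEE Trans. Signal Process.*, vol. 66, 2018.

[7] D. M. Ostrovskii, "Near-optimal and tractable estimation under shift-invariance," arXiv:2411.03383.

[8] G. Tang, B. N. Bhaskar, P. Shah, and B. Recht, "Compressed sensing off the grid," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[9] C. Poon, N. Keriven, and G. Peyré, "The geometry of off-the-grid compressed sensing," *Found. Comput. Math.*, vol. 23, 2023.

[10] C. Butucea, J.-F. Delmas, A. Dutfoy, and C. Hardy, "Simultaneous off-the-grid learning of mixtures issued from a continuous dictionary," arXiv:2210.16311.

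[11] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, 2009.

[12] A. S. Dalalyan, M. Hebiri, and J. Lederer, "On the prediction performance of the Lasso," *Bernoulli*, vol. 23, 2017.

[13] Y. Zhang, M. J. Wainwright, and M. I. Jordan, "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electron. J. Statist.*, vol. 11, 2017.

[14] K. Hosseini and S. Lovett, "On the structure of the spectrum of small sets," arXiv:1504.01059, 2015.

[15] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[16] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Commun. Pure Appl. Math.*, vol. 67, 2014.

[17] S. Khanna, A. Putterman, and M. Sudan, "Code sparsification and its applications," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2024.

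[18] S. Oymak and B. Hassibi, "Sharp MSE bounds for proximal denoising," *Found. Comput. Math.*, vol. 16, 2016.

[19] S. Kwapień, "A remark on the median and the expectation of convex functions of Gaussian vectors," in *Probability in Banach Spaces 9*. Birkhäuser, 1994.

[20] B. Maurey, "Some deviation inequalities," *Geom. Funct. Anal.*, vol. 1, 1991.

[21] T. Tao and V. H. Vu, *Additive Combinatorics*. Cambridge Univ. Press, 2006.
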